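# Swendsen-Wang Cuts Mix Rapidly on Unambiguous Lattice Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Barbu and Zhu proved that Swendsen-Wang cuts is reversible and ergodic, but gave no rate of convergence. We prove a rate for posteriors with a fixed number of labels and bounded finite-range potentials on a box of $N$ vertices in $\mathbb Z^d$, $d\ge2$. Edge probabilities must stay away from 1, and label proposals away from 0. The one further hypothesis concerns two independent samples: the connected sets on which they differ must have exponentially decaying sizes beyond $O(\log N)$. At fixed temperature, the relaxation time is then $N^{1+o(1)}$, and the mixing time from the worst start is at most $N^{2+o(1)}$. We assume no monotonicity and no estimate under other boundary conditions.

We verify the hypothesis for typical images generated by a low-temperature Potts prior and a positive, identifiable channel with finitely many outputs, however noisy. We also verify it for energies that grow linearly away from their minimizer. For these, a variant that relabels adjacent components together has relaxation time at most $N^{1+o(1)}$, uniformly over all sufficiently low temperatures.

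## 1. Introduction

Bayesian segmentation requires sampling a posterior on the labellings of an adjacency graph. The Swendsen-Wang cuts algorithm SWC-1 of Barbu and Zhu [1, 2] does this by relabelling a random connected component at each step. Their main theorem gives an acceptance probability under which the chain is ergodic and satisfies detailed balance. Fast mixing at low temperature was observed in experiments. It cannot be expected for every posterior, since Swendsen-Wang itself can be exponentially slow on a lattice [4].

Two lines of later work give rates. The first treats Swendsen-Wang for the ferromagnetic Ising model, with no field [13] or with fields of one sign [12, 6]. Image data, however, favour different labels at different pixels.

The second treats single-site chains, whose spectral gap bounds pass to SWC-1 by comparison. Its general criteria, strong spatial mixing [18] and spectral independence [8], require estimates under all boundary conditions or all pinnings. Weak spatial mixing, which still involves the worst boundary condition, suffices for monotone systems [18] and in two dimensions [19]. For the random field Ising model, an averaged form of strong spatial mixing gives relaxation time $N^{1+o(1)}$ [11]. At low temperature there are also polymer chains [7], but they are built around a known ground state.

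In this paper we give a criterion that involves only the posterior itself. The contributions are as follows.

1. Suppose the connected sets on which two independent samples differ have exponential size tails beyond $M\ge\log N$. For bounded finite-range potentials on a box, at fixed temperature, SWC-1 has relaxation time (inverse spectral gap) at most $N\exp(O(M^{1-1/d}))$. The potentials may be inhomogeneous, frustrated and of higher order.

2. Suppose also that the decay rate is proportional to the inverse temperature. Then relabelling adjacent components together gives the bound $N\exp(O(M))$, with no dependence on the temperature. SWC-1 itself has this bound for ferromagnetic two-label energies with data terms of either sign, if its edge probabilities also stay away from 0.

3. The criterion holds for typical data under a sufficiently low-temperature Potts prior, with any fixed number of labels and in any dimension $d\ge2$. The channel must be finite, positive and identifiable, but the temperature threshold does not depend on it. The criterion also holds at low temperature for energies with a linearly stable minimizer.

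The central result is Theorem 1, which turns the ergodicity statement of [1] into these bounds. Theorems 2 and 3 are the applications. We do not treat non-local region models or an unbounded number of labels.

## 2. Energy barriers: basic ideas

Split $N$ vertices into adjacent pairs, with labels 1 and 2. Give each pair energy $-1$ in state $(1,1)$, energy $0$ in state $(2,2)$, and energy $1/2$ otherwise. Let $H$ be the total energy and $\pi\propto e^{-\beta H}$.

Let $x$ be the state in which every pair is $(2,2)$. Any single-site change raises $H$ by $1/2$. A reversible kernel satisfies $K(x,z)\le\pi(z)/\pi(x)$, so the Gibbs sampler has relaxation time at least $2^{-N-1}e^{\beta/2}$. SWC-1 can relabel a whole pair and so avoids this barrier.

Now interchange the names of the labels at the second vertex of each pair. The trap becomes $(2,1)$, and a move of SWC-1 changes at most one vertex of each pair. The same lower bound then applies to SWC-1, whatever its edge probabilities. So for general energies, a temperature-free bound needs moves that change several components at once.

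The main difficulty is different: the chain may start with a large region in a wrong phase. We compare such a state with an independent sample, find a box in which their disagreement has large volume and small boundary, and exchange their labels there. The exchange costs a boundary term. It gains a volume term, because the second copy now holds an improbable pattern.

Exchanging whole disagreement components is an idea of van den Berg [3], used algorithmically by Houdayer [15]. Encoding paths by a complementary state is due to Jerrum and Sinclair [16]. Playing volume against boundary goes back at least to Holley [14], and local search on stable instances [9] is a zero-temperature relative. The new step is to extract the volume gain from the unconditioned law of two samples.

## 3. Bayesian formulation

### 3.1. Posteriors and islands

Let $V\subset\mathbb Z^d$ be a box, with $d\ge2$ and $N=|V|\ge2$. Let $G_o=(V,E_o)$ be its nearest-neighbour graph. A state is a labelling $x\in\{1,\dots,L\}^V$, with $L\ge2$. Distances are $\ell^\infty$ distances. The posterior is
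$$\pi(x)\propto e^{-\beta H(x)},\qquad H(x)=\sum_A U_A(x_A),\qquad |U_A|\le1,\quad\beta\ge1, \tag{1}$$
where $A$ runs over the subsets of $V$ of diameter at most $r$, for an integer $r\ge1$. The potentials include both prior and data terms.

We say $H$ is of *Ising type* if $L=2$ and $H$ is a sum of single-vertex terms and terms $J_{st}\mathbf 1(x_s\ne x_t)$, with $st\in E_o$ and $J_{st}\ge0$.

Two vertices are *close* if their distance is at most $r$. The word *connected* refers to this relation, and *lattice-connected* refers to $G_o$. A connected set of size $n$ lies in a lattice-connected set of size at most $drn$. At most $e^{Cn}$ connected sets of size at most $n$ contain a given vertex, with $C=C(d,r)$.

For two states put $D(x,y)=\{v:x_v\ne y_v\}$. Its connected components are the *islands* of the pair. Let $X,Y$ be independent samples from $\pi$.

**Definition.** For $c>0$, the posterior is *$(c,M)$-unambiguous* if, for every integer $k\ge M$,
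$$\Pr\big((X,Y)\text{ has an island with at least }k\text{ vertices}\big)\le e^{-c\beta k}. \tag{2}$$

The constant $c$ may be arbitrarily small.

### 3.2. Markov chain design

Fix $\delta>0$. We allow any edge probabilities $q_e\le1-\delta$ and any label proposals $q(l\mid V_0,x)\ge\delta$. Both may depend on the image.

> **One step of SWC-1 or SWC-G from state $x$**
>
> 1. Independently turn on each $e=st\in E_o$ with $x_s=x_t$, with probability $q_e$. Let $CP$ be the set of resulting components.
> 2. *SWC-1:* select one member of $CP$ uniformly.
>    *SWC-G:* mark each edge of $E_o$ independently with probability $1/(4d)$, ignoring labels. Let $\Gamma$ be the marked component of a uniform vertex. Select all members of $CP$ that meet $\Gamma$.
> 3. Give each selected component $V_0$ an independent label from $q(\cdot\mid V_0,x)$. Call the result $z$, and the probability of these label choices $q(z\mid x)$.
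> 4. Accept $z$ with probability (3).

Let $\mathcal C(x)$ be the set of edges that join a selected component to another component and have equal labels in $x$. The acceptance probability is
$$\alpha=\min\left(1,\ \frac{\prod_{e\in\mathcal C(z)}(1-q_e)}{\prod_{e\in\mathcal C(x)}(1-q_e)}\cdot\frac{q(x\mid z)}{q(z\mid x)}\cdot\frac{\pi(z)}{\pi(x)}\right). \tag{3}$$

For SWC-1 this is the labelled form of Theorem 1 of [1]. Moves with several components also appear in [2, 20], and the same cancellation justifies them. The first fraction in (3) is $\Pr(CP\mid z)/\Pr(CP\mid x)$, and the selection rule does not look at labels. Thus (3) is the Metropolis-Hastings rule given $CP$ and the selection, and the kernel $K$ satisfies detailed balance.

Unless stated otherwise, $C$ denotes constants depending only on $d,r,L,c,\delta$, and never on $\beta$, $M$ or $N$.

The relaxation time $t_{\rm rel}$ is the least constant such that, for all $f$,
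$$\operatorname{Var}_\pi f\le t_{\rm rel}\,\mathcal E_K(f),\qquad \mathcal E_K(f)=\tfrac12\sum_{x,z}\pi(x)K(x,z)(f(x)-f(z))^2 .$$
Both chains have holding probability at least $1/C$, and $\log(1/\min\pi)\le C\beta N$. The standard spectral bound [17, Ch. 12] therefore gives, for the total variation mixing time from the worst start,
$$t_{\rm mix}(\varepsilon)\le C\,t_{\rm rel}\,\big(\beta N+\log(1/\varepsilon)\big). \tag{4}$$

**Lemma 1.** *Let $x\ne z$ agree outside a lattice-connected set $\Gamma$ of size $n$. Then*
$$\pi(x)K(x,z)\ge N^{-1}e^{-Cn}\min(\pi(x),\pi(z))$$
*in each of these cases:*

- (i) *the chain is SWC-G;*
- (ii) *the chain is SWC-1 and $n=1$;*
- (iii) *the chain is SWC-1, all $q_e\ge\delta$, and both $x$ and $z$ are constant on $\Gamma$.*

*Proof.* In cases (i) and (ii), require all edges touching $\Gamma$ to be off. In case (iii), require the edges inside $\Gamma$ to be on and those leaving it to be off. With probability at least $N^{-1}e^{-Cn}$, this happens, exactly the components inside $\Gamma$ are selected, and $z$ is proposed. Then $\alpha\ge\delta^{2dn+n}\min(1,\pi(z)/\pi(x))$. *End of Proof.*

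## 4. Exchanging labels between two samples

For $W\subset D=D(x,y)$, let $(x^W,y^W)$ be the pair obtained by exchanging the labels of $x$ and $y$ on $W$. An exchange does not alter $D$. Write $e(W,W')$ for the number of close pairs between disjoint sets $W$ and $W'$. Put $b=4\cdot2^{(2r+1)^d}$.

**Lemma 2.** *Changing one label changes $H$ by at most $b$. Also,*
$$\pi(x)\pi(y)\le e^{b\beta\,e(W,D\setminus W)}\,\pi(x^W)\pi(y^W),$$
*and the two products are equal when $W$ is a union of islands.*

*Proof.* A vertex lies in at most $b/4$ sets $A$. The sum $U_A(x)+U_A(y)$ is unchanged by the exchange unless $A$ meets both $W$ and $D\setminus W$. In that case it changes by at most 4. *End of Proof.*

The next two geometric facts are standard. Versions of the first are used in [5, 11].

**Lemma 3.**

- (i) *Every finite $W\subset\mathbb Z^d$ can be ordered so that each initial segment $W'$ has $e(W',W\setminus W')\le C|W|^{1-1/d}$.*
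- (ii) *Any $j\ge1$ points of a box with sides at most $\lambda$ lie in a lattice-connected subset of that box of size at most $C\lambda j^{1-1/d}$.*

*Proof.* (i) Let $n=|W|\ge2$ and $s=\lfloor(n/2)^{1/d}\rfloor$. A random translate of the tiling by cubes of side $s$ separates a close pair with probability at most $dr/s$. So some translate separates at most $Cn^{1-1/d}$ close pairs of $W$. Each cube contains at most $n/2$ points. List the cubes one after another, and order the points within each recursively. The resulting bounds form a geometric series.

(ii) Let $s=\lceil\lambda j^{-1/d}\rceil$. Take the points whose coordinates, measured from a corner of the box, are multiples of $s$. The axis-parallel lines of the box through these points form a lattice-connected set of size at most $d\lambda(\lambda/s+1)^{d-1}$. Each given point can be joined to it in at most $d(s-1)$ steps. *End of Proof.*

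For the rest of this section, assume (2) with
$$M\ge\max(1,\ \beta^{-1}\log N). \tag{5}$$

Let $\eta>0$ be a small constant, fixed in the next lemma. A pair *disputes* a box $Q\subset V$ *at size $k$* if there are sets $P$ and $S$ such that:

- $P\subset D\cap Q$ and $|P|\ge k$;
- $S\subset V$ is empty or lattice-connected, and $|S|\le\eta k$;
- $P\cup S$ is connected.

This event depends only on $D\cap Q$. Put $k_0=\lceil\max(1,56/c)M\rceil$. By (5),
$$2N^2e^{-c\beta k_0/8}\le\tfrac1{32}. \tag{6}$$

**Lemma 4.** *For a suitable $\eta=\eta(d,r,L,c)$, every box $Q$ and every integer $k\ge k_0$, the pair $(X,Y)$ disputes $Q$ at size $k$ with probability at most $e^{-c\beta k/2}$.*

*Proof.* Fix $S$, and replace $x_v$ by $y_v+1\pmod L$ for each $v\in S$. If $S$ witnesses the dispute, the new pair has an island of size at least $k$. The map is at most $L^{|S|}$-to-one, and it changes probabilities by a factor of at most $e^{b\beta|S|}$. There are at most $2Ne^{C\eta k}$ choices of $S$, with $C=C(d)$. By (2), the probability is at most
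$$2N\exp\big((C+\log L+b)\beta\eta k-c\beta k\big).$$
Choose $\eta$ with $(C+\log L+b)\eta\le c/4$. By (6), $2N\le e^{c\beta k/4}$. *End of Proof.*

**Lemma 5.** *There are integers $k_1,m$ with $k_0\le k_1\le m\le CM$ and the following property. Suppose the union $B$ of the islands of size at least $m$ is nonempty. Then there are a box $Q\subset V$ and $k\in\{k_1,m\}$, determined by $D$ alone, such that:*

- (i) *the pair disputes $Q$ at size $k$;*
- (ii) *$e(B\cap Q,B\setminus Q)\le\min\big(ck/(8b),\ Cm^{1-1/d}\big)$;*
- (iii) *$|Q|\le Cm^d$, and $B\cap Q$ lies in a lattice-connected set of size at most $Cm$.*

*Proof.* Let $m=\lceil\kappa M\rceil$, where the constant $\kappa\ge2$ is chosen at the end. The constants $C_1,C_2,C_3\ge1$ below depend only on $d$ and $r$.

Let $\ell$ be the least integer such that some cube of radius $\ell$, centred at a point of $\mathbb Z^d$, contains at least $m$ points of $B$. Since $B$ contains a connected set of size $m$,
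$$m^{1/d}/3\le\ell\le rm .$$
The concentric cube of radius $2\ell$ is covered by $5^d$ cubes of radius $\ell-1$. By minimality, it contains at most $5^dm$ points of $B$.

A close pair is separated by at most $r$ of the concentric cubes of radii $\ell,\dots,2\ell-1$. Hence one of these cubes, intersected with $V$, gives a box $Q$ with
$$m\le|B\cap Q|\le5^dm,\qquad e(B\cap Q,B\setminus Q)\le C_1m/\ell\le3C_1m^{1-1/d}. \tag{7}$$

Each component of $B\cap Q$ either is close to $B\setminus Q$ or is a whole island. There are at most $5^d$ of the latter kind. So $B\cap Q$ has at most $C_2m/\ell$ components. By Lemma 3(ii), some lattice-connected set $S$ meets them all and has
$$|S|\le C_3\,m(\ell/m)^{1/d}.$$
The set $(B\cap Q)\cup S$ is connected and has size at most $Cm$. The sides of $Q$ are at most $4rm$. This proves (iii).

Fix $\theta\in(0,1)$ with $C_3\theta^{1/d}\le\eta$, and put $k_1=\lceil\theta m/C_2\rceil$.

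- *Case $\ell\le\theta m$.* Then $|S|\le\eta m$, so the pair disputes $Q$ at size $k=m$. The boundary in (7) is at most $3C_1m^{-1/d}k$.
- *Case $\ell>\theta m$.* Then $B\cap Q$ has at most $C_2/\theta$ components, and one of them has at least $k_1$ points. The pair disputes $Q$ at size $k=k_1$, with empty $S$. The boundary in (7) is at most $C_1/\theta$.

For large $\kappa$ we have $k_1\ge k_0$, and (ii) holds in both cases. Breaking ties by a fixed rule makes $Q$ and $k$ functions of $D$. *End of Proof.*

## 5. The rate of convergence

**Theorem 1.** *Let $\pi$ have the form (1) and be $(c,M)$-unambiguous, with $M\ge\max(1,\beta^{-1}\log N)$. Suppose $q_e\le1-\delta$ and all label proposals are at least $\delta$. Then, with $C=C(d,r,L,c,\delta)$:*

- (a) *SWC-1 and SWC-G satisfy $t_{\rm rel}\le N\exp(C\beta M^{1-1/d})$.*
- (b) *SWC-G satisfies $t_{\rm rel}\le N\exp(CM)$.*
- (c) *If $H$ is of Ising type and all $q_e\ge\delta$, then SWC-1 satisfies $t_{\rm rel}\le N\exp(CM)$.*

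*In each case, (4) bounds the mixing time from every initial state.*

*Proof.* The idea is to write the variance using two samples. Small islands are exchanged whole. If there is a large island, one exchange in the box of Lemma 5 produces a state whose law is at most a small multiple of $\pi$. The resulting error term is absorbed into the variance.

Call an island *small* if it has fewer than $m$ vertices. Call a pair *bad* if it has an island that is not small, and *good* otherwise. For a bad pair take $B,Q,k$ from Lemma 5. Let $W_0$ be the union of the small islands meeting $Q$, and put
$$W=W_0\cup(B\cap Q).$$
These sets depend only on $D$. So exchanging on $W_0$, or on $W$, is an involution of the bad pairs. The first of these involutions preserves probabilities. Since $W\supset D\cap Q$,
$$x^W=y\quad\text{on }Q. \tag{8}$$

**Step 1: the law after the exchange.** Define
$$\rho_{Q,k}(z)=\pi\{z':(z,z')\text{ disputes }Q\text{ at size }k\}.$$
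This depends only on the labels of $z$ in $Q$. Call $y$ *typical* if $\rho_{Q,k}(y)\le e^{-c\beta k/4}$ for all boxes $Q$ and both $k\in\{k_1,m\}$. There are at most $2N^2$ choices of $(Q,k)$. Lemma 4, Markov's inequality and (6) give
$$\Pr(Y\text{ is not typical})\le\tfrac1{32}. \tag{9}$$

Let $\mathcal H$ be the event that $(X,Y)$ is bad and $Y$ is typical. We claim that for every state $z$,
$$\Pr(\mathcal H,\ X^W=z)\le\tfrac1{32}\,\pi(z). \tag{10}$$

Fix $(Q,k)$, and consider the pairs $(x,y)\in\mathcal H$ with these parameters and $x^W=z$. If there is such a pair, (8) gives
$$\rho_{Q,k}(z)=\rho_{Q,k}(y)\le e^{-c\beta k/4}.$$
Distinct pairs give distinct states $z'=y^W$, because the exchange is an involution. Each $(z,z')$ disputes $Q$ at size $k$, because $D$ is unchanged. Also $e(W,D\setminus W)=e(B\cap Q,B\setminus Q)$, so Lemmas 2 and 5 give
$$\pi(x)\pi(y)\le e^{c\beta k/8}\,\pi(z)\pi(z').$$
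The total probability of these pairs is therefore at most
$$e^{c\beta k/8}\,\pi(z)\,\rho_{Q,k}(z)\le e^{-c\beta k/8}\,\pi(z).$$
Summing over $(Q,k)$ and using (6) proves (10).

**Step 2: the variance.** Let $f$ have mean zero and variance $\sigma^2$. Put
$$\mathcal S=\mathbb E\sum_{I\text{ small island}}\big(f(X)-f(X^I)\big)^2,\qquad \mathcal L=\mathbb E\big[(f(X^{W_0})-f(X^W))^2;\ \mathcal H\big].$$

Condition on the orbit of a good pair under exchanges of islands. By Lemma 2, the conditional law is uniform on a hypercube with one coordinate per island. The pair $(Y,X)$ is the antipode of $(X,Y)$. Hence the conditional mean of $(f(X)-f(Y))^2$ is at most four times the conditional variance of $f(X)$. The Efron-Stein inequality on the hypercube then gives
$$\mathbb E\big[(f(X)-f(Y))^2;\ \text{good}\big]\le\mathcal S .$$

For bad pairs, put $\mathcal R=\mathbb E[(f(X)-f(X^W))^2;\mathcal H]$. Using in turn symmetry, (9) with the independence of $X$ and $Y$, and (10),
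$$
\begin{aligned}
\mathbb E\big[(f(X)-f(Y))^2;\ \text{bad}\big]
&\le4\,\mathbb E[f(X)^2;\ \text{bad}]\\
&\le\tfrac18\sigma^2+4\,\mathbb E[f(X)^2;\mathcal H]\\
&\le\tfrac18\sigma^2+8\mathcal R+8\,\mathbb E[f(X^W)^2;\mathcal H]\\
&\le\tfrac38\sigma^2+8\mathcal R .
\end{aligned}
$$
Since $\mathbb E(f(X)-f(Y))^2=2\sigma^2$, we obtain $\sigma^2\le\mathcal S+8\mathcal R$.

To pass from $X$ to $X^{W_0}$, exchange the at most $Cm^d$ islands of $W_0$ one at a time, in an order determined by $D$. Each intermediate pair has the same probability as the original pair. Together with the next island, it determines the original pair. By Cauchy-Schwarz,
$$\mathbb E\big[(f(X)-f(X^{W_0}))^2;\ \text{bad}\big]\le Cm^d\,\mathcal S .$$
It follows that
$$\sigma^2\le Cm^d(\mathcal S+\mathcal L). \tag{11}$$

**Step 3: part (b).** Define
$$\mathcal E_n(f)=\sum_{x,z}\min(\pi(x),\pi(z))\,(f(x)-f(z))^2,$$
where the sum is over pairs that agree outside some lattice-connected set of size at most $n$.

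Both $\mathcal S$ and $\mathcal L$ have the form $\sum F(x,z)(f(x)-f(z))^2$. By Lemma 5(iii), only pairs counted in $\mathcal E_n$ occur, for some $n\le Cm$. We check that $F(x,z)\le\min(\pi(x),\pi(z))$ in both cases.

- For $\mathcal S$, the island must be $D(x,z)$, so $F(x,z)\le\pi(x)$. Exchanging that island shows $F(x,z)=F(z,x)$.
- For $\mathcal L$, we have $F(x,z)=\Pr(\mathcal H,X^{W_0}=x,X^W=z)$. This is at most $\pi(x)$, because the exchange on $W_0$ preserves probabilities. It is at most $\pi(z)$ by (10).

Thus
$$\sigma^2\le Cm^d\,\mathcal E_n(f). \tag{12}$$
For SWC-G, Lemma 1(i) gives $\mathcal E_n\le Ne^{Cn}\mathcal E_K$. Since $m,n\le CM$, this proves (b).

**Step 4: part (a).** Let $\mathcal W$ consist of the small islands and, for a bad pair, the set $B\cap Q$. These sets are disjoint, are determined by $D$, and have size at most $Cm$. Since the exchange on $W_0$ preserves probabilities,
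$$\mathcal S+\mathcal L\le\mathbb E\sum_{T\in\mathcal W}\big(f(X)-f(X^T)\big)^2 .$$

Exchange each $T$ one vertex at a time, in a fixed order given by Lemma 3(i). By Lemma 5(ii), every initial segment $T'$ satisfies $e(T',D\setminus T')\le Cm^{1-1/d}$. An intermediate pair and the next vertex determine $D$, $T$ and $T'$, and hence the original pair. Cauchy-Schwarz and Lemma 2 give
$$\mathcal S+\mathcal L\le Cm\,e^{C\beta m^{1-1/d}}\ \mathbb E\sum_{v\in D}\big(f(X)-f(X^{\{v\}})\big)^2 .$$
The last expectation is at most $e^{b\beta}\mathcal E_1(f)$. For either chain, Lemma 1 gives $\mathcal E_1\le CN\mathcal E_K$. Together with (11), this proves (a).

**Step 5: part (c).** Let $x,z$ agree outside a lattice-connected set $\Gamma$ of size at most $n$. An energy of Ising type is submodular, so
$$\pi(x\vee z)\,\pi(x\wedge z)\ge\pi(x)\pi(z).$$
Hence one of $x\vee z$ and $x\wedge z$, call it $u$, has $\pi(u)\ge\min(\pi(x),\pi(z))$.

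Both $x$ and $u$ are constant on $D(x,u)$. Relabelling one lattice component of this set changes $H$ by an amount that does not depend on whether the others have been relabelled. Relabel first the components that lower $H$, and then the rest. Go from $u$ to $z$ in the same way.

This gives a path of at most $n$ moves of the kind in Lemma 1(iii). Every state on it has probability at least $\min(\pi(x),\pi(z))$. A given move is used by at most $e^{Cn}$ pairs $(x,z)$: the set $\Gamma$ contains the relabelled vertices, and outside $\Gamma$ the labels of $x$ and $z$ are known. Cauchy-Schwarz gives $\mathcal E_n\le Ne^{Cn}\mathcal E_K$, and (12) proves (c). *End of Proof.*

## 6. Performance analysis

We now verify (2) for two classes of posteriors. The conditions on $q_e$ and on the label proposals remain those of Section 3.2.

### 6.1. Stable energies at all low temperatures

**Theorem 2.** *Let $H$ be as in (1). Suppose there are a state $x^\circ$ and $a>0$ such that*
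$$H(x)-H(x^\circ)\ge a\,|D(x,x^\circ)|\quad\text{for all }x. \tag{13}$$
*There are $\beta_0$ and $C$, depending only on $d,r,L,a,\delta$, such that for every $\beta\ge\beta_0$, SWC-G satisfies*
$$t_{\rm rel}\le N\exp\big(C(\log N)^{d/(d+1)}\big).$$
*If also $\beta\ge\log N$, then $t_{\rm rel}\le CN$. Both bounds hold for SWC-1 when $H$ is of Ising type and all $q_e\ge\delta$.*

*Proof.* Suppose $X$ and $Y$ differ on a connected set $\Gamma$ of size $k$. One of them, say $X$, differs from $x^\circ$ on at least half of $\Gamma$. Let $T$ be the union of the islands of $(X,x^\circ)$ that meet $\Gamma$. Then $\Gamma\cup T$ is connected, has some size $t\ge k$, and $|T|\ge t/2$.

By Lemma 2 and (13), resetting $X$ to $x^\circ$ on $T$ lowers $H$ by at least $a|T|$. So a given set $T$ is a union of islands of $(X,x^\circ)$ with probability at most $L^{|T|}e^{-a\beta|T|}$. For large $\beta_0$, the probability in (2) is therefore at most
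$$2N\sum_{t\ge k}e^{Ct-a\beta t/2}\le Ne^{-a\beta k/4}.$$
Thus $\pi$ is $(a/8,M)$-unambiguous with $M=\max(1,C\beta^{-1}\log N)$.

If $\beta\le(\log N)^{1/(d+1)}$, apply Theorem 1(a). Otherwise apply (b) or (c). In both ranges the exponent is at most $C(\log N)^{d/(d+1)}$. If $\beta\ge\log N$, then $M\le C$. *End of Proof.*

The sampler is not given $x^\circ$. Both examples of Section 2 satisfy (13) with $a=1/2$. So Theorem 2 fails for the Gibbs sampler, and it fails for SWC-1 on general energies.

For a segmentation example, take
$$H(x)=\sum_{st\in E_o}\mathbf 1(x_s\ne x_t)+\sum_vU_v(x_v),$$
where each $U_v$ prefers $x^\circ_v$ by a margin of at least $h>0$. Suppose every maximal constant run of $x^\circ$ along an axis-parallel line has length at least $w>2d/h$. On each line, $x$ has at least as many label changes as $x^\circ$, minus two for each run on which it differs from $x^\circ$ throughout. Hence (13) holds with $a=h-2d/w$.

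### 6.2. Potts priors with noisy data

Let $V$ be a cube. Draw a hidden labelling from the Potts prior
$$p(x)\propto\exp\Big(-J\sum_{st\in E_o}\mathbf 1(x_s\ne x_t)\Big).$$
Given the labelling, draw the pixels $\mathbf I_v$ independently from $g(\cdot\mid x_v)$. We assume that the $L$ laws $g(\cdot\mid l)$ are strictly positive on a finite alphabet. We also assume that they are identifiable, in the sense of being linearly independent. They may be arbitrarily close to one another.

**Theorem 3.** *There is $J_0=J_0(d,L)$ such that the following holds for every $J\ge J_0$ and every such $g$. With probability at least $1-N^{-10}$ over $\mathbf I$, both SWC-1 and SWC-G for the posterior $p(\cdot\mid\mathbf I)$ satisfy*
$$t_{\rm rel}\le N\exp\big(C(\log N)^{1-1/d}\big),\qquad C=C(d,L,J,g,\delta).$$
*In particular, $t_{\rm mix}(1/4)\le N^{2+o(1)}$.*

*Proof.* The posterior has the form (1), with $r=1$ and a constant $\beta$. We build a labelling $\varphi$ from the image alone and show that a posterior sample mostly agrees with it on every large connected set. Probabilities now include the randomness of $\mathbf I$. So $(X,\mathbf I)$ and $(Y,\mathbf I)$ each have the joint law of the hidden labelling and the image. Constants $C_d$ depend only on $d$.

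Partition $V$ by a grid into *cells* with sides between $R$ and $2R$, where $R\ge4$ will depend on $g$. If $V$ is too small for this, take $M=N+1$, for which (2) is vacuous.

**Reading the cells.** By linear independence, there are functions $\psi_l$ with $\mathbb E[\psi_l(\mathbf I_v)\mid X]=\mathbf 1(X_v=l)$. On each cell, let $\varphi$ be a label $l$ that maximizes the average of $\psi_l(\mathbf I_v)$.

Call a cell *misread* if, for some $l$, this average differs from the frequency of $l$ in the cell by at least $1/6$. Given $X$, cells are misread independently. By Hoeffding's inequality, for large $R$ a cell of size $s$ is misread with probability at most $e^{-c_1s}$, where $c_1=c_1(g)>0$.

A connected set of size $k\ge R$ is traversed by a walk of length at most $2k$. It therefore meets a connected family of at most $C_dk/R$ cells. There are at most $Ne^{C_dk/R}$ choices of such a family and a subfamily. Fixing $R$ large, we obtain
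$$\Pr(\text{some connected set of size }k\text{ has at least }k/4\text{ vertices in misread cells})\le Ne^{-c_1k/8}. \tag{14}$$

**Enclosed vertices.** A *cut* of a cell is the edge set between two complementary, nonempty, lattice-connected parts of the cell. Call $v$ *enclosed* if some cut of its cell has unequal $X$-labels on every edge, and $v$ lies in a part holding at most half of the cell.

The vertices of a cell that are not enclosed share one label. Indeed, suppose $X_u\ne X_v$. Remove from the cell the equally labelled lattice component of $u$, and take the lattice component of $v$ in what remains. Its boundary is such a cut, and it encloses $u$ or $v$.

We use two known facts.

- The edges of a cut are connected through common unit squares. This holds because the cut is minimal and the squares generate the cycle space of the cell [22].
- Any given $j$ edges all have unequal labels with probability at most $(Le^{-J})^j$. In the Edwards-Sokal coupling [10] such edges are closed, and given the other edges an edge is closed with probability at most $Le^{-J}$.

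A cut with $j$ edges lies within distance $C_dj$ of every vertex it encloses. This is clear if $j>R/4$. Otherwise the cut lies in a box with sides at most $j+1\le R/2$. The rest of the cell is lattice-connected and holds more than half of the cell, so the enclosed part lies in that box.

Now suppose a connected set of size $t$ has at least $t/15$ enclosed vertices. Choose an enclosing cut for each. For some $j\le d(2R)^d$, at least $t/(30j^2)$ of these vertices have cuts of size $j$. Among them we can greedily pick $n=\lceil t/(C_dj^{d+2})\rceil$ vertices whose cuts are disjoint.

List the picked vertices along a walk of length at most $2t$ through the set. The successive differences have total $\ell^1$ norm at most $2dt$. So the number of possible lists is at most
$$N\,2^{dn}\binom{2dt+dn}{dn}\le N(C_dt/n)^{dn}\le Ne^{C_djn}.$$
Each cut has at most $e^{C_dj}$ choices. For a given $j$, the probability is thus at most $N(e^{C_d}Le^{-J})^{jn}$. This is at most $Ne^{-n}$ once $J\ge J_0(d,L)$, a condition that does not involve $R$. Summing over $j$ gives, for some $c_2=c_2(d,R)>0$,
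$$\Pr(\text{some connected set of size }t\text{ has at least }t/15\text{ enclosed vertices})\le CNe^{-c_2t}. \tag{15}$$

**Conclusion.** Call a cell *crowded* if at least a third of its vertices are enclosed. If $X_v\ne\varphi_v$, then $v$ is enclosed, or its cell is crowded or misread.

Suppose $X$ and $Y$ differ on a connected set $\Gamma$ of size $k\ge R$. One of them, say $X$, differs from $\varphi$ on at least half of $\Gamma$. Outside the event in (14), at least $k/4$ vertices of $\Gamma$ are enclosed or lie in crowded cells.

Let $s$ be the total size of the crowded cells meeting $\Gamma$. Let $s'$ count the enclosed vertices of $\Gamma$ outside those cells. Then $s+s'\ge k/4$. Adding those cells to $\Gamma$ gives a connected set of size between $k$ and $5(s+s')$, with at least $(s+s')/3$ enclosed vertices. So the event in (15) occurs for some $t\ge k$.

The probability in (2), averaged over $\mathbf I$, is therefore at most $CNe^{-c_3k}$ for some $c_3>0$. By Markov's inequality, it exceeds $e^{-c_3k/2}$ only on a set of images of probability at most $CNe^{-c_3k/2}$. Take $M=C'\log N$ with $C'$ large, so that these probabilities sum over $k\ge M$ to at most $N^{-10}$. For all other images the posterior is $(c_3/(2\beta),M)$-unambiguous, and Theorem 1(a) applies. *End of Proof.*

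### 6.3. Sharpness and limits

**The factor $N$ is necessary for SWC-1.** There are at least $N/2$ pairwise non-adjacent vertices in $G_o$. They are isolated in step 1 independently, each with probability at least $\delta^{2d}$. So from any state, a given vertex $v$ is selected with probability $\mathbb E[1/|CP|]\le C/N$. The test function $\mathbf 1(x_v=l)$, with $\pi(x_v=l)\le1/2$, gives $t_{\rm rel}\ge N/C$.

**The exponent $1-1/d$ in Theorem 1(a) cannot be lowered.** Put a zero-field Ising model with free boundary on a subcube of $M\ge\log N$ vertices. Give every other vertex the sole potential $\mathbf 1(x_v=2)$, and fix $\beta$ large. A connected set of size $k\ge2M$ has at least half its vertices outside the subcube. There the samples differ independently, with probability at most $2e^{-\beta}$ per vertex. So the posterior is $(1/4,2M)$-unambiguous. With $q_e=0$, SWC-1 is a single-site chain, and the surface-order bound of Thomas [21] gives $t_{\rm rel}\ge N\exp(\Omega(M^{1-1/d}))$.

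Condition (2) is sufficient but not necessary: the uniform distribution mixes rapidly although two samples from it differ almost everywhere when $L$ is large. Our bounds are uniform over the admissible edge probabilities, so they do not measure the further gain from training those probabilities well.

## References

[1] A. Barbu, S.-C. Zhu, "Graph partition by Swendsen-Wang cuts", *ICCV*, 2003.

[2] A. Barbu, S.-C. Zhu, "Generalizing Swendsen-Wang to sampling arbitrary posterior probabilities", *PAMI*, 27, 2005.

[3] J. van den Berg, "A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet", *Comm. Math. Phys.*, 152, 1993.

[4] C. Borgs, J. Chayes, P. Tetali, "Tight bounds for mixing of the Swendsen-Wang algorithm at the Potts transition point", arXiv:1011.3058.

[5] F. Cesi, C. Maes, F. Martinelli, "Relaxation of disordered magnets in the Griffiths' regime", *Comm. Math. Phys.*, 188, 1997.

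[6] X. Chen, Z. Ju, T. Miao, Y. Yin, X. Zhang, "Edge-tilting field dynamics: rapid mixing at the uniqueness threshold and optimal mixing for Swendsen-Wang dynamics", arXiv:2604.10525.

[7] Z. Chen, A. Galanis, L. A. Goldberg, W. Perkins, J. Stewart, E. Vigoda, "Fast algorithms at low temperatures via Markov chains", *Random Struct. Alg.*, 58, 2021.

[8] Z. Chen, K. Liu, E. Vigoda, "Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion", *STOC*, 2021.

[9] V. Cohen-Addad, C. Schwiegelshohn, "On the local structure of stable clustering instances", *FOCS*, 2017.

[10] R. Edwards, A. Sokal, "Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm", *Phys. Rev. D*, 38, 1988.

[11] A. El Alaoui, R. Eldan, R. Gheissari, A. Piana, "Fast relaxation of the random field Ising dynamics", arXiv:2311.06171.

[12] W. Feng, H. Guo, J. Wang, "Swendsen-Wang dynamics for the ferromagnetic Ising model with external fields", arXiv:2205.01985.

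[13] H. Guo, M. Jerrum, "Random cluster dynamics for the Ising model is rapidly mixing", *Ann. Appl. Probab.*, 28, 2018.

[14] R. Holley, "Free energy in a Markovian model of a lattice spin system", *Comm. Math. Phys.*, 23, 1971.

[15] J. Houdayer, "A cluster Monte Carlo algorithm for 2-dimensional spin glasses", *Eur. Phys. J. B*, 22, 2001.

[16] M. Jerrum, A. Sinclair, "Approximating the permanent", *SIAM J. Comput.*, 18, 1989.

[17] D. Levin, Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

[18] F. Martinelli, E. Olivieri, "Approach to equilibrium of Glauber dynamics in the one phase region, I and II", *Comm. Math. Phys.*, 161, 1994.

[19] F. Martinelli, E. Olivieri, R. Schonmann, "For 2-D lattice spin systems weak mixing implies strong mixing", *Comm. Math. Phys.*, 165, 1994.

[20] J. Porway, S.-C. Zhu, "C4: exploring multiple solutions in graphical models by cluster sampling", *PAMI*, 33, 2011.

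[21] L. E. Thomas, "Bound on the mass gap for finite volume stochastic Ising models at low temperature", *Comm. Math. Phys.*, 126, 1989.

[22] Á. Timár, "Boundary-connectivity via graph theory", *Proc. Amer. Math. Soc.*, 141, 2013.
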